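\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\reg}{reg}
\newcommand{\init}{\hat\theta_{\mathrm{init}}}
\newcommand{\sage}{\hat\theta_{\mathrm{SAGE}}}
\newcommand{\T}{^{\intercal}}
\newcommand{\R}{\mathbb R}

\title{Summary-powered prediction when the strength of the shift is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor trained on a source population can be corrected with subgroup summaries from the target population. Under the random distribution shift model, Zhang and Rothenh\"ausler (2026) show that their one-step estimator SAGE lowers asymptotic target risk for a range of fixed step-sizes, but the best step-size depends on the unknown strength of the shift. We give a data-driven step-size that strictly lowers this risk for every shift strength, every ratio $n_s/n_t$ of source to target sample sizes, and every number $r\ge3$ of summaries. Under a mild condition on the summaries, we then show that every estimator using the same data is matched or beaten, at all shift strengths at once, by SAGE with a step-size that is monotone in one chi-square statistic. Among all estimators that are never worse than the source-trained predictor, ours has the smallest worst-case regret up to a universal factor. The factor equals one when $r\ge4(n_s/n_t)^2$ and tends to one when $1\ll r\ll(n_s/n_t)^2$. In particular, $\{4/(1-\log2)+o(1)\}\log(n_s/n_t)$ summaries are necessary and sufficient to improve on both source-only training and entropy balancing. The existing plug-in step-size needs order $(n_s/n_t)^2$.
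\end{abstract}

\section{Introduction}

When a prediction model is moved to a new population, often all that is known about that population is a table of subgroup counts and means. Such a table can reveal a distribution shift, but it is also noisy. Zhang and Rothenh\"ausler (2026), henceforth ZR, use it to take one Newton step of size $\gamma$ from the source-trained predictor, and call the result SAGE. Their main theorem identifies the best fixed step-size $\gamma^*$ under the random shift model and shows that every fixed $\gamma\in(0,2\gamma^*)$ reduces asymptotic risk. Since $\gamma^*$ is unknown, their procedure uses a plug-in estimate, which the theorem does not cover. Three questions remain. Can a step-size chosen from the data keep the guarantee? How close can it come to the risk at $\gamma^*$? Could an estimator of an entirely different form come closer?

For illustration, consider a hospital that trains a model on its own records and adapts it to a clinic whose summaries rest on a hundred times fewer patients. A fixed step-size that does no harm whatever the shift must be below $0.02$, so it corrects almost none of a large shift. The plug-in step-size does correct a large shift. However, we show that when there is no shift it is worse than ignoring the summaries, unless the clinic reports roughly $10{,}000$ of them. Our step-size improves on source-only training as soon as there are three summaries. With $32$, an explicit rule is also never worse than entropy balancing (EB).

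\paragraph{Contribution.} All results are in the asymptotic regime of ZR.
\begin{enumerate}
\item \textbf{Risk reduction with a data-driven step-size.} Our rule strictly improves on the source-trained predictor at every shift strength and has an explicit regret bound relative to $\gamma^*$, for each $r\ge3$ (Theorem~\ref{thm:main}). This needs no regularity conditions beyond those of ZR.
\item \textbf{Optimality among all estimators.} ZR compare SAGE with linear adjustments at a given shift strength. We prove that SAGE with monotone step-size rules matches or beats arbitrary estimators, simultaneously over shift strengths (Theorem~\ref{thm:complete}).
\item \textbf{Matching lower bounds.} We determine the regret that is unavoidable for estimators that never do harm, and find a sharp critical shift strength. Below it, such estimators recover a vanishing fraction of the improvement at $\gamma^*$ once the shift dominates the source sampling noise. Above it, ours recovers almost all of it (Theorems~\ref{thm:main} and~\ref{thm:lower}).
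\item \textbf{The number of summaries needed.} The threshold for improving on both baselines is logarithmic in $n_s/n_t$, and we find its constant (Corollary~\ref{cor:number}).
\end{enumerate}

\paragraph{Paper outline.} Section~\ref{sec:setting} defines the model and the risk, and Section~\ref{sec:related} discusses earlier work. The results are stated in Section~\ref{sec:main} and their limitations in Section~\ref{sec:disc}. Proofs are in the appendices.

\section{Setting}\label{sec:setting}

We observe $n_s$ source records $D=(X,y,A)$, where $A$ lists subgroup indicators. From $n_t$ target records we observe only the mean $\hat d_t=\hat E_t[Z]$ of a known feature vector $Z=Z(D)\in\R^r$. For subgroup summaries, $Z$ stacks the vectors $A_g(1,X,y)$ with redundant coordinates removed. Put $\hat d_s=\hat E_s[Z]$. Throughout, $r\ge3$.

Let $\init$ minimize the source empirical risk $\hat E_s[\ell(\theta;D)]$ over $\Theta\subset\R^p$, and let $\widehat H_s$ be the Hessian of that risk at $\init$. The estimator of ZR is
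\[
\sage(\gamma)=\init-\gamma\,\widehat H_s^{-1}\,\widehat{\Cov}_s\{\nabla\ell(\init;D),Z\}\,\widehat{\Var}_s(Z)^{-1}(\hat d_t-\hat d_s).
\]
No update is made if an inverse fails to exist. Under the conditions of their Lemma~2, EB is asymptotically equivalent to $\sage(1)$. Our comparisons with EB refer to this full step.

\subsection{Random distribution shift model}

Fix a nonatomic distribution $P_t$. Call a sequence of finite partitions \emph{fine} if, for every $g\in L^2(P_t)$, the $L^2(P_t)$ distance from $g$ to the functions constant on cells tends to zero. As in ZR, we assume that there is a fine sequence $\mathcal I_m^0$ with $m$ cells of $P_t$-mass $1/m$.

A comparison with arbitrary estimators must let the target vary, since otherwise a lucky constant guess has zero risk. A \emph{local sequence} consists of targets $P_m$ with $\|dP_m/dP_t-1\|_\infty\le m^{-1/3}$ and a fine sequence of partitions $\{I_1,\dots,I_m\}$ with $P_m(I_j)=1/m$. The source distribution is given by
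\[
\frac{dP_s}{dP_m}=\frac{W_j}{\bar W}\quad\text{on }I_j,\qquad \bar W=\frac1m\sum_{j=1}^mW_j .
\]
The $W_j$ are i.i.d.\ from a law $F$ that is supported on positive values bounded away from zero, with mean one and variance $\sigma^2\in[0,\infty)$. Given the weights, the two samples are independent and i.i.d.\ from $P_s$ and $P_m$. We let $m/n_s\to c_s>0$ and $m/n_t\to c_t>0$. The model of ZR is the case $P_m=P_t$. Write $Pg=\int g\,dP$ and $a=c_s+\sigma^2$. Their distributional central limit theorem extends to local sequences.

\begin{lemma}[Distributional CLT]\label{lem:clt}
Along every local sequence, $\hat E_sg\to P_tg$ in probability for $g\in L^1(P_t)$. For vector-valued $g,g'\in L^2(P_t)$, the variables $\sqrt m(\hat E_s-P_m)g$ and $\sqrt m(\hat E_t-P_m)g'$ converge jointly in law to independent $N(0,a\Var_tg)$ and $N(0,c_t\Var_tg')$ vectors.
\end{lemma}

\subsection{Risk, gain and regret}

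An \emph{estimator} $\hat\theta=(\hat\theta_m)$ is any sequence of measurable, possibly randomized, functions of the source sample and $\hat d_t$. It may not depend on $F$ or on the local sequence. Its excess risk is $\mathcal E_m(\hat\theta_m)$, where $\mathcal E_m(\theta)=P_m\ell(\theta;\cdot)-\min_{\theta'\in\Theta}P_m\ell(\theta';\cdot)$, taken to be infinite outside $\Theta$. Define
\[
R(\hat\theta;F)=\sup_{N>0}\ \sup_{\text{local sequences}}\ \limsup_{m\to\infty}E\big[N\wedge m\mathcal E_m(\hat\theta_m)\big].
\]
For the versions of SAGE studied here, $m\mathcal E_m$ has the same limit law along all local sequences. Then $R$ is the mean of that law, which is the criterion $E[J]$ of ZR.

Let $R_0,R_1,R_*$ be the risks at the fixed step-sizes $0$, $1$ and $\gamma^*=a/(a+c_t)$. Call $\hat\theta$ \emph{safe} if $R(\hat\theta;F)\le R_0$ for every $F$. We compare it with the oracle step-size $\gamma^*$ through
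\[
\gain(\hat\theta;F)=\frac{R_0-R(\hat\theta;F)}{R_0-R_*},\qquad
\reg(\hat\theta;F)=\frac{R(\hat\theta;F)-R_*}{R_1-R_*}.
\]
Positive gain means beating the source-trained predictor, and regret below one means beating EB. Our bounds depend on the problem only through $r$, the sample size ratio $q$ and the variance inflation $v$:
\[
q=\frac{c_s}{c_t}=\lim\frac{n_t}{n_s},\qquad v=1+\frac{\sigma^2}{c_s+c_t}.
\]
With $\gamma_0=q/(1+q)$ and $\mu=1-1/v$, we have $\gamma^*=\gamma_0+(1-\gamma_0)\mu$.

\section{Related Work}\label{sec:related}

\paragraph{Random distribution shift} The model is due to Jeong and Rothenh\"ausler (2025). The closest work is ZR, who prove risk reduction for fixed step-sizes, optimality among linear adjustments, and consistency of the plug-in step-size as $r\to\infty$. Jin and Rothenh\"ausler (2026) derive optimal pooling weights for a target mean under random and hybrid shifts, with limit theory for weights that converge to constants. With a fixed number of summaries the estimated step-size stays random in the limit, and we study the effect of that randomness.

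\paragraph{Combining summary data with individual data} Hu, Wang, Li and Miao (2026) obtain efficiency bounds when external summaries are transportable. For heterogeneous populations, Green and Strawderman (1991), Dempsey and Taylor (2025) and Wang and Lin (2026) use shrinkage to improve on an estimator that is valid for the population of interest. Here the full step plays that role. Safety is a constraint in the opposite direction: it compares with the estimator that the shift affects.

\paragraph{Shrinkage and adaptation} Efron and Morris (1973) reduce spherically symmetric empirical Bayes rules to the estimation of a shrinkage factor from a $\chi^2_{r+2}$ variable. Our regret corresponds to their relative savings loss, and the value $2/r$ for the James--Stein rule is theirs. Our rule adapts the exponential weights of Leung and Barron (2006); see also George (1986). The price of doing well at one point is studied by Bickel (1983), Brown and Low (1996) and Armstrong, Kline and Sun (2024), and inequality~\eqref{eq:cri} below is a truncated constrained risk inequality in the spirit of Brown and Low. The proof of Theorem~\ref{thm:complete} uses limit experiments (van der Vaart, 1998) and the monotonization of Karlin and Rubin (1956). Its model-specific steps are a least favorable partition and the treatment of a target seen only through a mean.

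\section{Step-sizes chosen from the summaries}\label{sec:main}

Each bounded function $f$ on $[0,\infty)$ defines a step-size rule through
\[
S=\frac{(\hat d_t-\hat d_s)\T\widehat{\Var}_s(Z)^{-1}(\hat d_t-\hat d_s)}{1/n_s+1/n_t},\qquad
\hat\theta_f=\sage\!\left(\frac{n_t+n_sf(S)}{n_s+n_t}\right).
\]
The choice $f=0$ ignores the shift, $f=1$ is the full step, and $f(s)=(1-r/s)_+$ is the plug-in rule in Algorithm~2 of ZR. Let $V\sim\chi^2_{r+2}$ and
\[
e_f(v)=\big[E\{f(vV)-\mu\}^2\big]^{1/2}.
\]
Conditions (A1)--(A3) are listed in Appendix~\ref{app:cond}. The first two follow from the conditions of ZR and are assumed throughout.

\begin{lemma}[Risk of a step-size rule]\label{lem:risk}
If $f$ is bounded and almost everywhere continuous, then
\[
\gain(\hat\theta_f;F)=1-\frac{e_f(v)^2}{(\mu+q)^2},\qquad \reg(\hat\theta_f;F)=v^2e_f(v)^2 .
\]
The same holds if the $m$th estimator uses $f_m$, where $f_m\to f$ uniformly.
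\end{lemma}

Our rule averages the shift-ignoring step and a positive-part James--Stein step, with a weight that grows with the evidence for a shift. Put $\nu=r-2$ and $K(x)=x-1-\log x$. For $b\ge0$ define
\begin{equation}\label{eq:rule}
f_b(s)=\frac{(1-\nu/s)_+}{1+b\exp\{-\tfrac\nu4K(s/\nu)\}},\qquad f_b(0)=0 .
\end{equation}

\begin{algorithm}[ht]
\caption{SAGE with a safe step-size}
\begin{algorithmic}[1]
\State Find the smallest $b\ge0$ such that $E[f_b(V)^2]\le\frac12(n_t/n_s)^2$.
\State Compute $S$ and return $\tilde\theta=\hat\theta_{f_b}$.
\end{algorithmic}
\end{algorithm}

The first step is a one-dimensional root search that involves only $r$ and $n_t/n_s$.

\subsection{A data-driven step-size reduces target risk at every shift strength}

Let $\Lambda=\max\{1,\log(1/(q\sqrt r))\}$, and let $u_*>0$ solve
\[
u_*-\log(1+u_*)=4\Lambda/r .
\]
Then $u_*^2\asymp\Lambda/r+\Lambda^2/r^2$, and $u_*^2\sim8\Lambda/r$ when $\Lambda=o(r)$. Limits in $r$, $q$ or $v$ always refer to sequences of problems in which $m\to\infty$ has been taken first. In Theorems~\ref{thm:main} and~\ref{thm:lower} and their proofs, $c$ and $C$ denote positive universal constants.

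\begin{theorem}[Risk reduction without knowing the shift]\label{thm:main}
Let $r\ge3$ and $q>0$.
\begin{enumerate}
\item[(a)] For every $F$ we have $R(\tilde\theta;F)<R_0$. More precisely,
\[
\gain(\tilde\theta;F)\ge1-\Big(\frac{\mu+q/\sqrt2}{\mu+q}\Big)^2 .
\]
\item[(b)] The regret satisfies
\[
\sup_F\reg(\tilde\theta;F)\le\big(1+C\Lambda^{-1/2}+Cr^{-1}\big)u_*^2,\qquad
\lim_{\sigma^2\to\infty}\reg(\tilde\theta;F)=\frac2r .
\]
If $rq^2\ge4$, the supremum equals $2/r$.
\item[(c)] Fix $\eta>0$. If $r,\Lambda\to\infty$ and $v-1\ge(1+\eta)u_*$, then $\gain(\tilde\theta;F)\to1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For comparison, a fixed step-size is safe only if it is at most $2\gamma_0$. When $q<1$, every safe fixed step-size therefore has infinite worst-case regret. By~\eqref{eq:cov} below, the asymptotic covariance of $\tilde\theta$ is also no larger than that of $\init$ in the matrix order.

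\subsection{SAGE with a monotone step-size is optimal among all estimators}

The next result strengthens Theorem~2 of ZR. The competitor need not be linear in the summaries, start from $\init$, or have a limit distribution. The extra condition (A3) covers subgroup counts and means of integer-valued and jointly continuous variables.

\begin{theorem}[Complete class]\label{thm:complete}
Assume (A3). For every estimator $\hat\theta$ there is a nondecreasing $f:[0,\infty)\to[0,1]$ such that
\[
R(\hat\theta_f;F)\le R(\hat\theta;F)\qquad\text{for all }F .
\]
In particular, $R(\hat\theta;F)\ge R_*$ for every estimator and every $F$.
\end{theorem}

The proof is in Appendix~\ref{app:complete}. It reduces lower bounds for arbitrary estimators to lower bounds on $e_f$, and these match Theorem~\ref{thm:main}.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Assume (A3).
\begin{enumerate}
\item[(a)] Every estimator satisfies $\limsup_{\sigma^2\to\infty}\reg(\hat\theta;F)\ge2/r$.
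\item[(b)] Every safe estimator satisfies $\sup_F\reg(\hat\theta;F)\ge c\,u_*^2$. As $r,\Lambda\to\infty$, the constant $c$ can be replaced by $1-o(1)$.
\item[(c)] Fix $\eta\in(0,1)$. If $r,\Lambda\to\infty$, $\sigma^2/c_s\to\infty$ and $v-1\le(1-\eta)u_*$, then $\gain(\hat\theta;F)\to0$ uniformly over safe estimators.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Two regimes have exact answers.
\begin{enumerate}
\item \textbf{Precise summaries.} If $rq^2\ge4$, safety is free: $\tilde\theta$ has exactly the minimax regret among all estimators.
\item \textbf{Noisy summaries.} If $1\ll r\ll q^{-2}$, the minimax regret among safe estimators is $(1+o(1))u_*^2$, and $\tilde\theta$ attains it. The best safe gain jumps from zero to one at $\sigma^2=(c_s+c_t)u_*$. Thus $\tilde\theta$ also has asymptotically the best safe gain at each individual shift strength $\sigma^2\gg c_s$ away from the jump.
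\end{enumerate}

\subsection{Logarithmically many summaries suffice to beat both baselines}

\begin{corollary}[Number of summaries]\label{cor:number}
Let $C_*=4/(1-\log2)\approx13.04$ and fix $\eta>0$. For all sufficiently small $q$, the following hold.
\begin{enumerate}
\item[(a)] If $r\ge(C_*+\eta)\log(1/q)$, then $R(\tilde\theta;F)<\min(R_0,R_1)$ for every $F$.
\item[(b)] If $r\le(C_*-\eta)\log(1/q)$ and (A3) holds, then no estimator satisfies $R(\hat\theta;F)\le\min(R_0,R_1)$ for every $F$.
\end{enumerate}
\end{corollary}

The plug-in rule needs exponentially more summaries just to be safe. The next result gives its exact threshold, together with an explicit sufficient condition for matching both baselines at a given $r$.

\begin{proposition}[Plug-in rules]\label{prop:plug}
The rule $f(s)=(1-r/s)_+$ of ZR is safe if and only if
\[
q^2\ge\frac2{r-2}\,P(\chi^2_{r-2}>r)=\frac{1+o(1)}r .
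\]
The rule $f(s)=(1-2\nu/s)_+$ has risk at most $\min(R_0,R_1)$ for every $F$ whenever $1/q\le\frac13\sqrt{r\nu}\,(e/2)^{\nu/4}$.
\end{proposition}

Taking $q=1/100$ gives the numbers in the introduction. Both results are proved in Appendix~\ref{app:rest}.

\section{Discussion}\label{sec:disc}

The risk reduction of SAGE survives when the step-size is chosen from the summaries, provided the rule is calibrated to $r$ and $n_t/n_s$. Theorem~\ref{thm:complete} shows that nothing further is gained by changing the form of the estimator.

Safety has a price. Our rule does not dominate the plug-in rule, which can be better at shifts below the critical strength. Theorem~\ref{thm:lower}(c) shows that all safe estimators share this weakness. The lower bounds take the worst case over partitions, so known geometric structure in the cells might allow smaller risk. Outside the two regimes above, we determine the minimax regret only up to a universal factor. Finally, our guarantees are asymptotic in $m$, like those of ZR. We have not proved finite-sample versions or evaluated the rule on data.

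\appendix
\section{Details of main results}

\subsection{Notation and technical conditions}\label{app:cond}

Let $\theta_t$ minimize $P_t\ell(\theta;\cdot)$, and put
\[
H=P_t\nabla^2\ell(\theta_t;\cdot),\quad \Phi=-H^{-1/2}\nabla\ell(\theta_t;D),\quad
\bar Z=\Var_t(Z)^{-1/2}(Z-P_tZ),\quad M=P_t[\Phi\bar Z\T].
\]
\begin{enumerate}
\item[(A1)] $\Theta$ is compact, $\theta_t$ is the unique minimizer and is interior, and $H\succ0$. The loss is bounded and Lipschitz on $\Theta$, with bound and Lipschitz constant in $L^2(P_t)$. On a neighborhood of $\theta_t$ it is twice differentiable, and its gradient and Hessian are bounded and Lipschitz in the same sense.
\item[(A2)] $P_t|Z|^2<\infty$, $\Var_t(Z)\succ0$ and $M\ne0$.
\item[(A3)] $Z=(Z',Z'')$, where $Z'$ is integer-valued and, under $P_t$, some finite sum of independent copies of $Z''$ has a nonzero absolutely continuous component. Either part may be absent.
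\end{enumerate}
Condition (A3) excludes arithmetic accidents: the exact mean of a variable with values in $\{0,1,\sqrt2\}$ reveals its whole histogram. For subgroup summaries satisfying (A2), it holds if the non-integer variables have a joint density. Indeed, given one record from each membership pattern, the sum of the $Z''$ is a linear image of a vector with a density, and the map is onto because $\Var_t(Z)\succ0$.

For $x\ge0$, let $u(x)\ge0$ solve $K(1+u)=x$, so that $u_*=u(4\Lambda/r)$. The function $u$ is increasing and concave, $u(0)=0$, and
\begin{equation}\label{eq:u}
\max\{\sqrt{2x},x\}\le u(x)\le\sqrt{2x}+x .
\end{equation}
These bounds follow from $K(1+u)\le\min(u,u^2/2)$ and $\log(1+z+z^2/2)\le z$. We also use
\begin{equation}\label{eq:mom}
E[V^{-1}]=1/r,\qquad E[V^{-2}]=1/(r\nu),\qquad E(\nu/V-1)^2=2/r .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

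The quantity $E[f_b(V)^2]$ is continuous in $b$ and strictly decreases to zero, and $|\partial_bf_b|\le1$. The calibrated functions therefore converge uniformly to $f=f_b$, where $b$ is now the smallest value with $\kappa:=e_f(1)\le q/\sqrt2$. So Lemma~\ref{lem:risk} applies. For $s>\nu$ write
\[
f=w\phi,\qquad \phi=1-\nu/s,\qquad w=(1+be^{-y})^{-1},\qquad y=\tfrac\nu4K(s/\nu).
\]
Since $w\le1$, \eqref{eq:mom} gives $\kappa^2\le2/r$.

\paragraph{(a) Risk reduction.} Let $E_v$ denote expectation over $s$ distributed as $vV$, whose density is proportional to $s^{r/2}e^{-s/(2v)}$. Integration by parts gives $v^{-1}E_vf=E_v[2f'+rf/s]$. Hence
\[
e_f(v)^2-\mu^2=E_v[f^2-2\mu f]=E_v[\mathcal Df],\qquad \mathcal Df:=f^2-2f+4f'+2rf/s .
\]
On $s<\nu$ we have $\mathcal Df=0$. On $s>\nu$ we have $4w'=w(1-w)\phi$, so
\[
\mathcal Df=w\,\mathcal D\phi-w(1-w)\phi^2+4w'\phi=w\,\mathcal D\phi=-w\,\frac{s^2-2rs+\nu^2}{s^2}.
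\]
The quadratic has roots $r\pm2\sqrt{r-1}$, and the smaller is below $\nu$. Thus $\mathcal Df\ge0$ to the left of $s_0=r+2\sqrt{r-1}$ and $\mathcal Df\le0$ to the right. The density ratio of $vV$ to $V$,
\[
L_v(s)=(1-\mu)^{(r+2)/2}e^{\mu s/2},
\]
is nondecreasing in $s$. It follows that
\[
E_v[\mathcal Df]=E_1[L_v\,\mathcal Df]\le L_v(s_0)E_1[\mathcal Df]=L_v(s_0)\kappa^2 .
\]
With $x=\mu\sqrt r$,
\[
\log L_v(s_0)\le-\tfrac r2(\mu+\mu^2/2)+\tfrac\mu2(r+2\sqrt r)=x-x^2/4 .
\]
The derivative of $e^{x-x^2/4}$ equals $ze^{1-z^2}$ at $z=1-x/2$, which is at most $\sqrt{e/2}<\sqrt2$. So $L_v(s_0)\le1+\mu\sqrt{2r}$. Since $\kappa\sqrt{2r}\le2$,
\[
e_f(v)^2\le\mu^2+\kappa^2+2\mu\kappa\le(\mu+q/\sqrt2)^2 .
\]
Lemma~\ref{lem:risk} gives (a).

\paragraph{(b) Regret.} We first bound $\lambda=\max\{1,\log b\}$. The density $p$ of $V$ satisfies $p(s)=p(\nu)(s/\nu)e^{-2y}$, and $p(\nu)\le p(r)\le C/\sqrt r$ by Stirling's formula. Changing variables from $s$ to $y$ gives
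\[
\kappa^2=4p(\nu)\int_0^\infty\frac{u(4y/\nu)}{(b+e^y)^2}\,dy\le\frac Cr\int_0^\infty\frac{1+y}{(b+e^y)^2}\,dy ,
\]
where we used~\eqref{eq:u}. If $b\ge e$, the left side is $q^2/2$, and splitting the integral at $\lambda$ bounds the right side by $C\lambda^2e^{-2\lambda}/r$. Then $\lambda\le\Lambda+\log\lambda+C$. In all cases, therefore,
\begin{equation}\label{eq:lambda}
\lambda\le\Lambda+\log\Lambda+C .
\end{equation}

Set $B(s)=(1-w)(s/\nu-1)=(1-w)u(4y/\nu)$ for $s>\nu$, and $B(s)=0$ otherwise. Then
\[
v\{\mu-f(vV)\}=\{\min(v,\nu/V)-1\}+(\nu/V)B(vV).
\]
Since $v\ge1$, the first term is at most $|\nu/V-1|$ in absolute value. By Lemma~\ref{lem:risk} and~\eqref{eq:mom},
\begin{equation}\label{eq:reg}
\reg(\tilde\theta;F)^{1/2}\le\sqrt{2/r}+\|(\nu/V)B(vV)\|_{L^2}.
\end{equation}
For $y\le\lambda$ we have $B\le u(4\lambda/\nu)$. For $y\ge\lambda$, concavity of $u$ and the bounds $1-w\le e^{\lambda-y}$ and $y/\lambda\le1+y-\lambda$ give
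\begin{equation}\label{eq:B}
B\le u(4\lambda/\nu)\,(1+y-\lambda)e^{-(y-\lambda)}\le u(4\lambda/\nu).
\end{equation}
By concavity and~\eqref{eq:lambda},
\[
u(4\lambda/\nu)\le\max\{1,\lambda r/(\Lambda\nu)\}\,u_*\le(1+C\Lambda^{-1/2}+Cr^{-1})u_* .
\]
Also $\|\nu/V\|_{L^2}\le1$, and $\sqrt{2/r}\le u_*/(2\sqrt\Lambda)$ by~\eqref{eq:u}. Substituting in~\eqref{eq:reg} proves the uniform bound. As $v\to\infty$, $B(vV)\to0$, and dominated convergence gives $\reg\to E(\nu/V-1)^2=2/r$. If $rq^2\ge4$, then $b=0$ by~\eqref{eq:mom}. In that case $B=0$ and the supremum is $2/r$.

\paragraph{(c) Shifts above the critical strength.} We have $V/\nu-1=O_p(r^{-1/2})$ and $v/(v-1)\le1+\sqrt{r/(8\Lambda)}$. Hence $(vV/\nu-1)/(v-1)\to1$ in probability. With probability tending to one, $vV/\nu-1\ge(1+\eta/2)u_*$. On this event, convexity of $K$ gives $y\ge(1+\eta/2)\Lambda\nu/r$ at $s=vV$, so $y-\lambda\to\infty$ by~\eqref{eq:lambda}. By~\eqref{eq:B}, the bounded variable $B(vV)/u_*$ tends to zero in probability. Since $\nu/V\to1$ in $L^2$, \eqref{eq:reg} gives $\reg=o(u_*^2)$. Finally, $1-\gain\le e_f(v)^2/\mu^2=\reg/(v-1)^2\to0$. \qed

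\subsection{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

We use the following lemma, proved in Appendix~\ref{app:sum}. It says that the exact value of a sum carries no more information than its Gaussian limit suggests.

\begin{lemma}\label{lem:sum}
Assume (A3). Let $D_i$ be i.i.d.\ from $P_t$, and let $\varepsilon\in L^2(P_t)$ be real-valued, centered and uncorrelated with $Z$. Put $\Sigma_n=\sum_{i\le n}Z(D_i)$ and $\varepsilon_n=n^{-1/2}\sum_{i\le n}\varepsilon(D_i)$. For any measurable $g_n:\R^r\to[-1,1]$, we have $\Cov\{g_n(\Sigma_n),\exp(\mathrm i\varepsilon_n)\}\to0$.
\end{lemma}

Fix $k\ge2$ and call the cells $C_1,\dots,C_k$ of $\mathcal I_k^0$ \emph{blocks}. Let $\psi=(\psi_1,\dots,\psi_{k-1})\T$ be an orthonormal basis of the centered block-constant functions in $L^2(P_t)$. For $h\in\R^{k-1}$ and large $m$, let $Q_{m,h}$ have $P_t$-density $1+h\T\psi/\sqrt m$. Put $A_k=P_t[\bar Z\psi\T]$ and $G_k=P_t[\Phi\psi\T]$. Because the partitions are fine,
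\begin{equation}\label{eq:fine}
A_kA_k\T\to I_r,\qquad G_kA_k\T\to M,\qquad G_kG_k\T\to\Var_t\Phi\qquad(k\to\infty).
\end{equation}

\paragraph{Step 1: hiding the cells.} Fix $h$. By rounding the block masses, choose $h_m\to h$ such that each $mQ_{m,h_m}(C_l)$ is an integer, and take $P_m=Q_{m,h_m}$. Allot that number of cells to $C_l$, each with $m^3$ slots. By nonatomicity, cut $C_l$ into as many pieces of equal mass as it has slots, and deal the pieces to the slots uniformly at random. Every resulting cell has $P_m$-mass $1/m$.

A source record is drawn by choosing a cell with probability proportional to its weight, then one of its slots uniformly, then a point from $P_t$ conditioned on the piece in that slot. Except with probability $n_s^2/m^3$, no slot is chosen twice. The pieces chosen within each block are then a uniform sample without replacement, and sampling with replacement instead changes the law by at most $n_s^2/m^3$ in total variation. Thus, given the weights and averaged over the deal, the source sample is within $2n_s^2/m^3\to0$ of an i.i.d.\ sample from $Q_{m,h'_m}$, where
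\[
h'_m=\sqrt m\,P_s\psi=h_m+\frac1{\bar W\sqrt m}\sum_j(W_j-1)\{\psi(I_j)-h_m/\sqrt m\}\ \overset d\to\ N(h,\sigma^2I).
\]
Here $\psi(I_j)$ is the value of $\psi$ on $I_j$. The deal affects neither $h'_m$, the target sample nor $\mathcal E_m$.

\paragraph{Step 2: a Gaussian experiment.} Let $T_m=\sqrt mH^{1/2}(\hat\theta_m-\theta_t)$, viewed in the one-point compactification $\bar\R^p$. Put $X_m=\sqrt m\hat E_s\psi$, $X'_m=\sqrt m\hat E_t\psi$ and $Y_m=\sqrt m\hat E_t\bar Z$. When both samples are i.i.d.\ from $P_t$, the vector $(T_m,X_m,Y_m,X_m')$ converges in law along a subsequence to some $(T,X,Y,X')$. The subsequence depends on $k$, but not on $h$ or $F$.

Given the target sample, the conditional mean of a bounded function of $(T_m,X_m,Y_m)$ depends only on $\hat d_t$. Also $\psi-A_k\T\bar Z$ is uncorrelated with $Z$. By Lemma~\ref{lem:sum}, the vector $X'-A_k\T Y\sim N(0,c_t(I-A_k\T A_k))$ is independent of $(T,X,Y)$.

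Now let the samples be i.i.d.\ from $Q_{m,h'_m}$ and $Q_{m,h_m}$, with deterministic $h'_m\to h'$. By Taylor expansion, the likelihood ratio converges jointly with the vector above to
\[
\exp\Big\{\frac{2X\T h'-|h'|^2}{2c_s}+\frac{2h\T X'-|h|^2}{2c_t}\Big\}.
\]
By the independence just shown, its conditional mean given $(T,X,Y)$ is obtained by replacing the second fraction with $(2Y\T A_kh-|A_kh|^2)/(2c_t)$. Le Cam's third lemma (van der Vaart, 1998, Theorem~6.6) then gives $T_m\overset d\to\tau_k(X,Y)$ along the subsequence. Here $X\sim N(h',c_sI)$ and $Y\sim N(A_kh,c_tI)$ are independent, and the randomized rule $\tau_k$ is the conditional law of $T$ given $(X,Y)$. As this holds for all convergent $h'_m$, we may mix over the random $h'_m$ of Step~1, which makes $X\sim N(h,aI)$.

By~\eqref{eq:lin} and~\eqref{eq:quad} below, $N\wedge m\mathcal E_m(\hat\theta_m)=N\wedge\frac12|T_m-G_kh|^2+o(1)$ uniformly. So the truncated risk, averaged over the deal, converges along the subsequence to
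\[
\rho_k(h)=E\big[N\wedge\tfrac12|\tau_k(h+\xi,A_kh+\xi')-G_kh|^2\big],
\]
where $\xi\sim N(0,aI)$ and $\xi'\sim N(0,c_tI)$ are independent.

\paragraph{Step 3: returning to local sequences.} For fixed $F$ and $N$, we claim that
\begin{equation}\label{eq:diag}
\limsup_{k\to\infty}\ \sup_h\rho_k(h)\le R(\hat\theta;F).
\end{equation}
For each $k$, pick $h$ with $\rho_k(h)$ within $1/k$ of the supremum. Then pick $m(k)>m(k-1)$ in the $k$th subsequence, so large that $\|dP_m/dP_t-1\|_\infty\le m^{-1/3}$ at $m=m(k)$ and the averaged risk is within $1/k$ of $\rho_k(h)$. Some deal attains at least the average. Use it at index $m(k)$, and use $(P_t,\mathcal I^0_m)$ at all other indices. The partition at $m(k)$ refines $\mathcal I_k^0$, so this is a local sequence. This proves~\eqref{eq:diag}.

\paragraph{Step 4: removing $h$.} Draw $h\sim N(0,k^2I)$ independently, and put $X=h+\xi$ and $\Delta_k=\xi'-A_k\xi$. The error in $\rho_k(h)$ equals
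\[
G_k\xi+\{\tau_k(X,A_kX+\Delta_k)-G_kX\}.
\]
Replacing $X$ by an independent $N(0,k^2I)$ vector changes the law of $(X,\xi,\xi')$ by at most $E|\xi|/k\le\sqrt{a/k}$ in total variation. After this replacement, the term in braces is a randomized function $\delta_k(\Delta_k)$ whose kernel does not depend on $F$ or $N$.

Write $G_k\xi=\zeta_k+\Gamma_k\Delta_k$ with $\zeta_k$ Gaussian and independent of $\Delta_k$. By~\eqref{eq:fine}, $\Gamma_k\to-\gamma^*M$, $\zeta_k\overset d\to\zeta$, and $\Delta_k\to\Delta$ in total variation, with $(\zeta,\Delta)$ as in~\eqref{eq:limit} below. Since the truncated loss is bounded and uniformly continuous, \eqref{eq:diag} implies
\[
\limsup_kE\big[N\wedge\tfrac12|\zeta-\gamma^*M\Delta+\delta_k(\Delta)|^2\big]\le R(\hat\theta;F).
\]
Choose a subsequence along which $(\Delta,\delta_k(\Delta))$ converges in law on $\R^r\times\bar\R^p$ when $\sigma^2=0$. Write the limit as $(\Delta,\delta(\Delta))$ for a kernel $\delta$. The same convergence holds for every $\sigma^2$, because the density ratio of the two laws of $\Delta$ can be approximated in $L^1$ by bounded continuous functions. Pass to the limit and then let $N\to\infty$. Since $\frac12E|\zeta|^2=R_*$,
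\begin{equation}\label{eq:kernel}
R(\hat\theta;F)\ge R_*+\tfrac12E|\delta(\Delta)-\gamma^*M\Delta|^2\qquad\text{for all }F.
\end{equation}

\paragraph{Step 5: a scalar step-size.} If the right side of~\eqref{eq:kernel} is infinite for all $F$, any $f$ will do. Otherwise, note that the conditional law of $(\Delta,\delta)$ given $|\Delta|$ does not depend on $F$ and has finite second moments almost everywhere. Define
\[
g(|\Delta|)=\frac{E[\delta\T M\Delta\mid|\Delta|]}{E[|M\Delta|^2\mid|\Delta|]} .
\]
The conditional Cauchy--Schwarz inequality gives $E|\delta-\gamma^*M\Delta|^2\ge E[(g-\gamma^*)^2|M\Delta|^2]$. Clipping $g$ to $[\gamma_0,1]$ only lowers the right side. Write the clipped function as $\gamma_0+(1-\gamma_0)\bar f(|\Delta|^2/(c_s+c_t))$. The calculation~\eqref{eq:cov}, which needs only measurability, yields
\[
R(\hat\theta;F)\ge R_*+\tfrac12(a+c_t)(1-\gamma_0)^2\tr(MM\T)\,e_{\bar f}(v)^2 .
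\]

\paragraph{Step 6: monotonicity.} Let $\Pi_\mu$ be the law of $vV=V/(1-\mu)$. For $x\in(0,1)$, choose $s_x\in[0,\infty]$ with $\Pi_x(s>s_x)=\Pi_x(\bar f>x)$. The family has monotone likelihood ratios. By the Neyman--Pearson lemma, $\Pi_\mu(s>s_x)-\Pi_\mu(\bar f>x)$ is nonnegative for $\mu\ge x$ and nonpositive for $\mu\le x$. For $x'>x$ this gives
\[
\Pi_{x'}(s>s_x)\ge\Pi_{x'}(\bar f>x)\ge\Pi_{x'}(\bar f>x')=\Pi_{x'}(s>s_{x'}),
\]
so $s_x\le s_{x'}$. The function $f(s)=\int_0^1\mathbf 1\{s>s_x\}\,dx$ is nondecreasing, and $\mathbf 1\{f(s)>x\}=\mathbf 1\{s>s_x\}$ for almost every $x$. The identity $(z-\mu)^2=\mu^2+2\int_0^1(x-\mu)\mathbf 1\{z>x\}\,dx$ for $z\in[0,1]$ gives
\[
e_f(v)^2-e_{\bar f}(v)^2=2\int_0^1(x-\mu)\{\Pi_\mu(s>s_x)-\Pi_\mu(\bar f>x)\}\,dx\le0 .
\]
A monotone function is almost everywhere continuous, so~\eqref{eq:R} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

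By Theorem~\ref{thm:complete}, it suffices to consider $\hat\theta_f$ with $0\le f\le1$. If $\hat\theta$ is safe, then so is $\hat\theta_f$, and $e_f(1)\le q$ by Lemma~\ref{lem:risk}.

\paragraph{(a)} This is a standard limiting Bayes argument. For $\beta>0$, let $\rho(\beta)=E[\{1-f(V/\beta)\}/\beta-1]^2$. For $\beta=1/v$ this is the regret, and always $\rho(\beta)\le1+\beta^{-2}$. Give $\beta$ a gamma prior with shape $\epsilon$ and rate one. Given $V/\beta$, the posterior is gamma with shape $r/2+1+\epsilon$. Under the posterior,
\[
\min_zE(z/\beta-1)^2=1-\frac{(E\beta^{-1})^2}{E\beta^{-2}}=\frac1{r/2+\epsilon}.
\]
So the prior mean of $\rho$ is at least $1/(r/2+\epsilon)$. As $\epsilon\to0$, the prior mass of any $[\beta_1,\infty)$ with $\beta_1>0$ vanishes, and $\rho$ is bounded there. Hence $\sup_{\beta<\beta_1}\rho(\beta)\ge2/r$ for every $\beta_1>0$.

\paragraph{A constrained risk inequality.} For $z>0$, let $\mathcal A=\{s\le v(r+2+z\sqrt{2(r+2)})\}$. Cantelli's inequality gives $P(vV\in\mathcal A)\ge z^2/(1+z^2)$. On $\mathcal A$ we have $\log L_v\le\frac{r+2}2K(v)+z(v-1)\sqrt r$. For a safe rule, $E_v[f^2\mathbf 1_{\mathcal A}]\le q^2\sup_{\mathcal A}L_v$. The triangle inequality applied to $(\mu-f)\mathbf 1_{\mathcal A}$ now gives
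\begin{equation}\label{eq:cri}
e_f(v)\ge\frac{\mu z}{\sqrt{1+z^2}}-q\exp\Big\{\frac{r+2}4K(v)+\frac z2(v-1)\sqrt r\Big\}.
\end{equation}
We use three facts with it. First, $(v-1)\sqrt r\le\sqrt{2rK(v)}+\sqrt r\,K(v)$ by~\eqref{eq:u}. Second, $q=e^{-\Lambda}/\sqrt r$ when $\Lambda>1$. Third, $\mu\ge1/(2\sqrt r)$ when $v-1\ge r^{-1/2}$.

\paragraph{(c)} Fix $z$. By convexity, $rK(v)\le4(1-\eta)\Lambda$, so the exponent in~\eqref{eq:cri} is at most $(1-\eta+o(1))\Lambda$. If $v-1\ge r^{-1/2}$, the last term of~\eqref{eq:cri} is at most $2\mu e^{-(\eta-o(1))\Lambda}=o(\mu)$. If $v-1<r^{-1/2}$, the exponent is bounded and the term is $O(q)$. This is again $o(\mu)$, because $(v-1)/q=\sigma^2/\{c_s(1+q)\}\to\infty$. In both cases $q=o(\mu)$. Since $z$ is arbitrary, $e_f(v)\ge(1-o(1))(\mu+q)$ uniformly over safe rules. So the gain is at most $o(1)$, and it is nonnegative by safety.

\paragraph{(b)} Let $r,\Lambda\to\infty$ and take $v-1=(1-\eta)u_*$, which eventually exceeds $r^{-1/2}$. The preceding argument gives $\reg\ge(1-o(1))v^2\mu^2=(1-o(1))(1-\eta)^2u_*^2$. Letting $\eta\to0$ gives the sharp constant.

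For the universal bound, suppose first that $\Lambda\le10$. Then $u_*^2\le C/r$ and (a) suffices. If $\Lambda>10$, take $z=1$ and $v>1$ with $rK(v)=\Lambda/2$. The exponent in~\eqref{eq:cri} is at most $\Lambda/2+\sqrt\Lambda/2\le3\Lambda/4$, and $v-1\ge r^{-1/2}$. Hence $e_f(v)\ge\mu(2^{-1/2}-2e^{-\Lambda/4})\ge\mu/2$. Concavity of $u$ gives $v-1\ge u_*/8$, so $\reg\ge u_*^2/256$. \qed

\subsection{Proofs of Corollary~\ref{cor:number} and Proposition~\ref{prop:plug}}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:number}]
Consider any sequence of problems with $q\to0$, and note that $u(1-\log2)=1$. In (a), $r\to\infty$ and eventually $\Lambda\le\log(1/q)$. So $u_*$ stays below a constant smaller than one, and $u_*\Lambda^{-1/2}=O(r^{-1/2})$ by~\eqref{eq:u}. Theorem~\ref{thm:main} gives positive gain and, eventually, worst-case regret below one.

In (b), $\Lambda\sim\log(1/q)\to\infty$, so $u_*$ eventually stays above a constant larger than one. Along subsequences with $r\to\infty$, the sharp form of Theorem~\ref{thm:lower}(b) forces every safe estimator to have regret above one for some $F$. Along subsequences with bounded $r$ we have $u_*\to\infty$, and the universal form does the same.
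\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plug}]
For $f(s)=(1-\alpha/s)_+$ we have $v\{f(vV)-\mu\}=\max\{1-v,1-\alpha/V\}$. Separating positive and negative parts gives $e_f(v)^2\le\mu^2+e_f(1)^2$. So the rule is safe if and only if $e_f(1)\le q$. Also $\reg\le E(1-\alpha/V)^2$, which equals one at $\alpha=2\nu$ by~\eqref{eq:mom}.

The density $p$ of $V$ satisfies $-2p'(s)=(1-r/s)p(s)$, and $r\nu\,p(s)/s^2$ is the $\chi^2_\nu$ density. For $\alpha=r$, integration by parts gives
\[
e_f(1)^2=-2\int_r^\infty(1-r/s)p'(s)\,ds=2r\int_r^\infty\frac{p(s)}{s^2}\,ds=\frac2\nu P(\chi^2_\nu>r).
\]
For $\alpha=2\nu$, the inequality $x_+^2\le9e^{x/4}$ gives
\[
e_f(1)^2=\frac{E(\chi^2_\nu-2\nu)_+^2}{r\nu}\le\frac{9\,(2/e)^{\nu/2}}{r\nu},
\]
which is at most $q^2$ under the stated condition.
\end{proof}

\section{Proofs of supporting results}

\subsection{Proof of Lemma~\ref{lem:clt}}

By the Cram\'er--Wold device, take $g$ scalar. For $g\in L^2(P_t)$, put $g_j=P_m(g\mid I_j)-P_mg$. Then
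\[
\sqrt m(P_s-P_m)g=\bar W^{-1}m^{-1/2}\sum_j(W_j-1)g_j .
\]
Fineness gives $m^{-1}\sum_jg_j^2\to\Var_tg$. Moreover, $\max_jg_j^2/m\le\max_j\int_{I_j}(g-P_mg)^2dP_m\to0$ by uniform integrability. The Lindeberg theorem gives the limit $N(0,\sigma^2\Var_tg)$.

In particular, $P_sg$ and $\hat E_sg$ converge in probability to $P_tg$ for bounded $g$. Truncation extends this to $g\in L^1(P_t)$, because $E[\bar W\hat E_s|g|]=E[\bar WP_s|g|]=P_m|g|\le2P_t|g|$. For $g\in L^2(P_t)$, apply this to $g^2$ and $g^2\mathbf 1\{|g|>N\}$. It shows that the Lindeberg condition for the source sample, given the weights, holds in probability. So the conditional law of $\sqrt m(\hat E_s-P_s)g$ converges in probability to $N(0,c_s\Var_tg)$. This limit does not depend on the weights, so the two variances add. The target sample is independent of the rest, and the Lindeberg theorem applies to it directly. \qed

\subsection{Proof of Lemma~\ref{lem:risk}}

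Fix a local sequence. Let $Q$ be $P_m$ or the source empirical measure, and let $\theta(Q)$ minimize $Q\ell(\theta;\cdot)$. By Lemma~\ref{lem:clt}, $(Q-P_t)g=O_p(m^{-1/3})$ for each $g\in L^2(P_t)$. Compactness and the Lipschitz bound in (A1) give uniform convergence of the risks, so $\theta(Q)\to\theta_t$ in probability. Expanding the first-order condition,
\[
0=Q\nabla\ell(\theta_t;\cdot)+\{H+O_p(m^{-1/3})\}\{\theta(Q)-\theta_t\}+O_p(|\theta(Q)-\theta_t|^2).
\]
This gives first $\theta(Q)-\theta_t=O_p(m^{-1/3})$, and then
\begin{equation}\label{eq:lin}
H^{1/2}\{\theta(Q)-\theta_t\}=Q\Phi+O_p(m^{-2/3}).
\end{equation}
The Hessian of $P_m\ell$ converges uniformly near $\theta_t$ to that of $P_t\ell$, and $\mathcal E_m$ is eventually bounded away from zero outside any neighborhood of $\theta_t$. Hence, for each $N$,
\begin{equation}\label{eq:quad}
\sup_\theta\Big|N\wedge m\mathcal E_m(\theta)-N\wedge\tfrac m2\big|H^{1/2}\{\theta-\theta(P_m)\}\big|^2\Big|\to0 .
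\end{equation}
For $Q=P_m$, neither display involves the partition.

By Lemma~\ref{lem:clt} and (A1), the three empirical matrices in SAGE converge in probability to their values under $P_t$ at $\theta_t$. With $\Delta_m=\sqrt m(\hat E_t-\hat E_s)\bar Z$, we get $S=|\Delta_m|^2/(c_s+c_t)+o_p(1)$ and, uniformly over bounded $\gamma$,
\[
\sqrt mH^{1/2}\{\sage(\gamma)-\theta(P_m)\}=\sqrt m(\hat E_s-P_m)\Phi+\gamma M\Delta_m+o_p(1).
\]
By Lemma~\ref{lem:clt}, the first term and $\Delta_m$ are jointly asymptotically Gaussian with cross-covariance $-aM$, and $\Delta_m\overset d\to\Delta\sim N(0,(a+c_t)I_r)$. The limit of the first term is therefore $\zeta-\gamma^*M\Delta$, where $\zeta\sim N(0,a\Var_t\Phi-a\gamma^*MM\T)$ is independent of $\Delta$. By the continuous mapping theorem,
\begin{equation}\label{eq:limit}
\sqrt mH^{1/2}\{\hat\theta_f-\theta(P_m)\}\ \overset d\to\ \zeta+(1-\gamma_0)\{f(S_\infty)-\mu\}M\Delta,\qquad S_\infty=\frac{|\Delta|^2}{c_s+c_t}\sim v\chi^2_r .
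\end{equation}
The direction of $\Delta$ is uniform and independent of its length, and $E[\chi_r^2\,g(\chi_r^2)]=rE[g(V)]$ for bounded $g$. So the second term is centered, with covariance
\begin{equation}\label{eq:cov}
(1-\gamma_0)^2E\big[\{f(S_\infty)-\mu\}^2M\Delta\Delta\T M\T\big]=(a+c_t)(1-\gamma_0)^2e_f(v)^2MM\T .
\end{equation}
Together with~\eqref{eq:quad}, this gives
\begin{equation}\label{eq:R}
R(\hat\theta_f;F)=\tfrac12E|\zeta|^2+\tfrac12(a+c_t)(1-\gamma_0)^2\tr(MM\T)\,e_f(v)^2 .
\end{equation}
Uniformly convergent $f_m$ change~\eqref{eq:limit} by $o_p(1)$. The step-sizes $\gamma^*,0,1$ correspond to the constants $f=\mu,-q,1$, for which $e_f(v)=0,\ \mu+q,\ 1/v$. Taking ratios proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

Let $\mathcal L_n$ be the law of $\Sigma_n$, and let $\mathbb L$ be the lattice generated by the differences of atoms of $Z'$. Then $\mathcal L_n$ is carried by a coset of $\mathbb G=\mathbb L\times\R^{\dim Z''}$. Define
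\[
\|x\|_*=\sup_n\sqrt n\;d_{\mathrm{TV}}(\Sigma_n,\Sigma_n+x).
\]
This function is symmetric and subadditive. We first show, following the idea of Mineka (1973), that
\begin{equation}\label{eq:tv}
\|x\|_*\le C_Z(1+|x|)\qquad(x\in\mathbb G)
\end{equation}
for a constant $C_Z$ depending on the law of $Z$.

Suppose that $\mathcal L_j$ dominates both a measure of mass $\pi>0$ and its translate by $x$. It then dominates their average. Grouping the summands into batches of size $j$, we can write $\Sigma_n=U+xB$, where $B\sim\mathrm{Bin}(J,1/2)$ given $(U,J)$, and $J\sim\mathrm{Bin}(\lfloor n/j\rfloor,\pi)$. Shifting a $\mathrm{Bin}(J,1/2)$ variable by one changes its law by its largest point mass, which is at most $(J+1)^{-1/2}$. Since $E(J+1)^{-1}\le j/(\pi n)$, we get $\|x\|_*\le\sqrt{j/\pi}$.

By (A3), some convolution power has a nonzero absolutely continuous part on a fiber $\{z'\}\times\R^{\dim Z''}$. The convolution of two bounded integrable functions is continuous. So some $\mathcal L_j$ dominates a positive multiple of Lebesgue measure on a ball in a fiber. Consequently, $\|(0,x'')\|_*$ is bounded for small $x''$. For any two atoms $z'_1,z'_2$ of $Z'$, the law $\mathcal L_{j+1}$ dominates such measures in two fibers that differ by $z_1'-z_2'$. Hence $\|(z'_1-z'_2,x'')\|_*<\infty$ for some $x''$. By subadditivity, $\|\cdot\|_*$ is finite on $\mathbb G$. Expanding $x$ in a basis of $\mathbb L$ and small steps within a fiber proves~\eqref{eq:tv}.

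Now fix $\epsilon\in(0,1)$. Let $n'=\lfloor(1-\epsilon)n\rfloor$ and $\varepsilon_n'=n^{-1/2}\sum_{i\le n'}\varepsilon(D_i)$. Replacing $\varepsilon_n$ by $\varepsilon'_n$ changes the covariance by $O(\sqrt\epsilon)+o(1)$. Conditioning on the first $n'$ records then replaces $g_n(\Sigma_n)$ by $\bar g_n(\Sigma_{n'})$, where $\bar g_n(x)=E[g_n(x+\Sigma_n-\Sigma_{n'})]$. By~\eqref{eq:tv}, on the coset carrying $\Sigma_{n'}$,
\[
|\bar g_n(x)-\bar g_n(x')|\le C_\epsilon(1+|x-x'|)/\sqrt n .
\]
So on that coset $\bar g_n$ is within $C_\epsilon/\sqrt n$ of $1\wedge\inf_{x'}\{\bar g_n(x')+C_\epsilon|x-x'|/\sqrt n\}$, the infimum being over the coset. This is a bounded $C_\epsilon$-Lipschitz function of $(x-E\Sigma_{n'})/\sqrt n$. The pair $((\Sigma_{n'}-E\Sigma_{n'})/\sqrt n,\varepsilon'_n)$ converges to a Gaussian pair with independent components, and weak convergence is uniform over bounded Lipschitz classes. The remaining covariance therefore tends to zero. Let $\epsilon\to0$. \qed

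\end{document}
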